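# Exact Nearest Neighbor Data Valuation in Quasi-Linear Time for Sellers with Many Points

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that $M$ sellers pool $N$ data points to train a $K$-nearest neighbor ($K$NN) classifier. *How quickly can we find each seller's exact Shapley value?* Jia et al. (2019) showed that $O(N\log N)$ operations suffice if every seller owns a single point. Without this assumption their algorithm takes $O(M^K)$ time, and for $K\ge2$ later methods are at least quadratic in $N$.

We remove the assumption. If each seller owns at most $c$ points, we compute all values exactly in $c^{O(1)}N\log N$ operations, *for every $K$*. The bound of Jia et al. is the case $c=1$. For sellers of *arbitrary* size, a second algorithm takes $O(N\log N+NK\log^4(2K))$ operations. Thus $O(N\log N)$ operations suffice whenever either $c$ or $K$ is bounded.

We then extend the second algorithm to regression, weighted $K$NN, majority voting and games with a data analyst. For majority voting with an unbounded number of classes, we show that two points per seller already make the problem #P-hard.

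## 1. Introduction

A participant in a data market usually contributes more than one record. A patient has several visits and a hospital has many patients. Such a seller joins or leaves with all of its records, so the revenue should be divided in a game whose players are sellers.

The main theorem of Jia et al. [6, Theorem 1] computes the Shapley value (SV) for a $K$NN classifier in $O(N\log N)$ time when the players are single points. Adding up these values does not give the value of a seller. For example, let $K=2$, let seller A own the two points nearest to the test point, and let seller B own the third. Suppose only the second point has a wrong label. The point values add up to $1/6$ for A and $1/3$ for B. Yet the two sellers are interchangeable in their own game, and each has SV $1/4$.

This paper asks: *does quasi-linear exact valuation survive when sellers own many points?* Table 1 summarizes our answers.

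**Table 1.** Operations needed for all exact SVs and one test point, for $K\ge2$. Here $c$ is the size of the largest seller, $W$ is the number of weight levels, and $\tilde O$ hides logarithmic factors.

| Utility | Known, $c=1$ | Known, any $c$ | This paper, any $c$ |
|---|---|---|---|
| $K$NN classifier | $N\log N$ [6] | $M^K$ [6]; polynomial, at least $N^2$ [8] | $c^{O(1)}N\log N$, and $\tilde O(N\min\{K,c^5\})$ |
| $K$NN regressor | $N\log N$ [6] | $M^K$ [6] | $\tilde O(NK)$ |
| Normalized weighted regressor; weighted two-class vote | $\tilde O(NK^2W)$ [10] | $M^K$, by enumeration as in [6] | $\tilde O(NK^2W)$ |

**Contribution 1: Small Sellers, Any $K$.** The values are determined by coefficients of polynomials that change each time we pass a point in the sorted order. Writing all these polynomials down takes quadratic time. We show that each change is a multiplication by a small matrix, and that every product of consecutive matrices satisfies a differential equation whose size depends only on $c$. The products can then be formed in linear time, which gives the bound $c^{O(1)}N\log N$.

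**Contribution 2: Arbitrary Sellers.** We obtain all SVs from the gradient of one polynomial, which we evaluate with $K\operatorname{polylog}K$ operations per point.

**Contribution 3: Extensions.** The second algorithm handles the other utilities in Table 1. For weighted $K$NN it matches, up to logarithms, the bounds that Lyu and Peng [10] obtained for single points.

Section 2 sets up the problem and Section 3 gives the main results. Section 4 presents the extensions. Sections 5 and 6 discuss limitations and related work. The supporting proofs are in the appendices.

## 2. Preliminaries

### 2.1 Valuing Sellers with the SV

Fix a test point and number the training points $1,\dots,N$ by increasing distance to it, breaking ties by a fixed rule. Assume $N\ge2$ and $K\le N$. Point $i$ belongs to seller $h(i)\in[M]=\{1,\dots,M\}$, and every seller owns between $1$ and $c$ points.

For $S\subseteq[M]$, let $\mathrm{top}(S)$ be the $K$ nearest points owned by $S$, or all its points if there are fewer. We study the utility

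$$\nu(S)=\sum_{i\in\mathrm{top}(S)}a_i, \tag{1}$$

where the scores $a_i$ are arbitrary reals. The $K$NN utility of [6] has $a_i=\mathbb 1[y_i=y_{\rm test}]/K$. The SV of seller $j$ is

$$s_j=\sum_{S\subseteq[M]\setminus\{j\}}\frac{|S|!\,(M-1-|S|)!}{M!}\,\big[\nu(S\cup\{j\})-\nu(S)\big].$$

Equivalently, let the sellers arrive at independent uniform times in $[0,1]$. Then $s_j$ is the expected marginal contribution of $j$ on arrival [13]. Values for several test points are obtained by averaging.

As in [6, 10], we count arithmetic operations and comparisons at unit cost, and take the distances as given. We write $[z^k]F$ for the coefficient of $z^k$ in $F$. Rational functions are expanded as Laurent series at $z=0$.

### 2.2 Algebraic Tools

We use two standard facts. Put $\mathsf M(n)=n\log^2(2n)$.

**Fast multiplication** [4, 5]. Two polynomials in a fixed number of variables, with exponents in a common box of $n$ lattice points, can be multiplied with $O(\mathsf M(n))$ ring operations. A truncated power series with constant term $1$ can be inverted within the same bound, without divisions.

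**Gradients** (Baur and Strassen [2]). A straight-line program of length $L$ for a polynomial can be converted, in $O(L)$ time, into one of length $O(L)$ for all its first partial derivatives.

## 3. Valuing Sellers for KNN Classifiers

**Theorem 1.** *For the utility (1), the exact SVs of all sellers can be computed within each of the following numbers of operations:*

- *(a) $O(c^{\kappa}N\log N)$, where $\kappa$ is an absolute constant;*
- *(b) $O(c^5N\log^3N)$;*
- *(c) $O(N\log N+NK\log^4(2K))$.*

*All implied constants are absolute.*

### 3.1 A Formula for the SV

Let $c_j(i)$ be the number of points of seller $j$ among the first $i$. For $1\le w\le c$, let $n_w(i)$ be the number of sellers with $c_j(i)=w$. Put $g_w=1-t+tz^w$. When $n_w(i)\ge1$, define

$$\rho_i(w)=[z^{K-1}]\;\frac{1-z^w}{(1-z)^2}\int_0^1\frac1{g_w}\prod_{v=1}^c g_v^{\,n_v(i)}\,dt. \tag{2}$$

In all other cases, including $w=0$, put $\rho_i(w)=0$.

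**Lemma 1.** *With $a_{N+1}=0$,*

$$s_j=\sum_{i=1}^N(a_i-a_{i+1})\,\rho_i\big(c_j(i)\big). \tag{3}$$

*Given the numbers $\rho_i(w)$, all SVs can be computed in $O(cN)$ operations.*

For $c=1$ the integral in (2) equals $(1+z+\dots+z^{i-1})/i$, so $\rho_i(1)=\min\{K,i\}/i$. Numbering sellers by their points, (3) gives

$$s_i-s_{i+1}=(a_i-a_{i+1})\frac{\min\{K,i\}}{i},$$

which is the recursion of [6].

This case also shows that $N\log N$ is optimal for algorithms that access distances only by comparison. Take $K=1$ and put the correctly labeled points at the odd ranks. Then $s_i-s_{i+2}=1/i-1/(i+1)>0$ for odd $i$, so the output reveals the order of half of the points.

### 3.2 Small Sellers and Arbitrary $K$

For $c>1$ we compute (2) by placing its integral in a square matrix of integrals. Let $\Omega=\{1,\dots,c,\infty\}$, with the convention $z^\infty=0$. Put $\theta_w=1-z^w$, so that $g_w=1-t\theta_w$ for all $w\in\Omega$. For $m\in\mathbb Z_{\ge0}^\Omega$ define

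$$Q_m=\prod_{w\in\Omega}g_w^{m_w},\qquad I_m=\Big(\int_0^{1/\theta_v}Q_m\,dt\Big)_{v\in\Omega}.$$

Thus $I_m$ is a row vector over $\mathbb Q(z)$, and its entry at $v=\infty$ is $\int_0^1Q_m\,dt$. Let $e_w$ denote a unit vector and $\mathbf 1$ the all-ones vector. For $n\in\mathbb Z_{\ge0}^\Omega$, let $Y_n$ be the matrix with rows $I_{n+\mathbf 1-e_w}$, $w\in\Omega$. Finally, put $E=\prod_{d=1}^c(1-z^d)$. Primes denote derivatives in $z$.

**Lemma 2.** *Every $Y_n$ is invertible, and the following hold.*

1. *Let $C_{n,v}=Y_{n+e_v}Y_n^{-1}$. Then $z^cE\,C_{n,v}$ and $z^cE\,C_{n,v}^{-1}$ are polynomial matrices of degree $O(c^2)$, computable in $O(c^4)$ operations.*
2. *$I_n=\lambda Y_n$, where $\lambda$ is the row vector with $\lambda_w=\prod_{v\ne w}\theta_w/(\theta_w-\theta_v)$.*
3. *$Y_n'=A_nY_n$ for a rational matrix $A_n$ whose numerators and common denominator have degree $c^{O(1)}$. It is computable in $c^{O(1)}$ operations.*

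None of these bounds depends on $n$. The next lemma turns a differential equation into a fast way of listing coefficients. It is a quantitative form of the classical passage from differential equations to recurrences [14].

**Lemma 3.** *Let $\mathbf F$ be a vector of at most $\sigma$ Laurent series satisfying $q\mathbf F'=A\mathbf F$. Here $q\ne0$ is a given polynomial and $A$ is a given polynomial matrix, both of degree at most $\sigma$. Then any $L$ consecutive coefficients of an entry of $\mathbf F$ can be computed with $\sigma^{O(1)}L$ operations and queries to at most $\sigma^3+2\sigma$ of those coefficients.*

**Proof of Theorem 1(a) and (b).** By Lemma 1 it suffices to compute all $\rho_i(w)$. Regard $n(i)$ as a vector indexed by $\Omega$, with $n_\infty(i)=0$. Let $V_i$ be the column of $Y_{n(i)}$ indexed by $\infty$, and put $D=z^{2c^2}E^4$.

*One step.* If point $i$ raises its owner's count from $w$ to $w+1$, then $n(i)=n(i-1)-e_w+e_{w+1}$, where $e_0=0$. So $Y_{n(i)}Y_{n(i-1)}^{-1}$ is a product of at most two matrices from Lemma 2(1). Multiplying it by $D$ gives a polynomial matrix of degree $O(c^2)$.

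For $n_w(i)\ge1$, Lemma 2 rewrites (2) as

$$\rho_i(w)=[z^{K-1}]\,\Gamma_{i,w}V_i,\qquad \Gamma_{i,w}=\frac{1-z^w}{(1-z)^2}\,\lambda\,C_{n(i)-e_w,\,w}^{-1}. \tag{4}$$

Each denominator in $\lambda$ divides $z^{c^2}E^2$. Indeed, it has $c$ factors, each contributing at most $z^c$, and a given $1-z^d$ occurs in at most two of them. Hence $D\Gamma_{i,w}$ is also polynomial of degree $O(c^2)$. Fix $\Delta=O(c^2)$ bounding all these degrees and $\deg D$.

*The tree.* Split the rank interval $(0,N]$ recursively into halves. For a node $(l,r]$ of length $L=r-l$, define

$$T_{l,r}=D^{L}\,Y_{n(r)}Y_{n(l)}^{-1},\qquad U_{l,r}=D^{-L-1}V_l.$$

The matrix $T_{l,r}$ is polynomial of degree at most $L\Delta$. The *window* of the node consists of the coefficients of $U_{l,r}$ with indices from $K-1-(L+1)\Delta$ to $K-1$. These indices may be negative. If the node splits at $p$, then

$$T_{l,r}=T_{p,r}T_{l,p},\qquad U_{l,p}=D^{r-p}U_{l,r},\qquad U_{p,r}=T_{l,p}U_{l,r}. \tag{5}$$

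The last two multipliers have degrees at most $(r-p)\Delta$ and $(p-l)\Delta$. So the window of a node determines the windows of its children. The algorithm has four stages.

1. Compute all $T_{l,r}$ from the leaves upward.
2. Compute the window of the root.
3. Compute all other windows from the root downward.
4. Read off the numbers $\rho_i(w)$ at the leaves.

*Root and leaves.* For any integer $k$, the series $f=E^k$ satisfies $Ef'=kE'f$. Since $E(0)=1$, each coefficient of $f$ follows from the previous ones in $O(c^2)$ operations. This gives the power of $D$ in (5) in $O(c^4L)$ operations. As $K\le N$, it also gives $D^{-N-1}$ up to index $K-1$ in $O(c^4N)$ operations. The entries of $V_0$ are explicit polynomials of degree $O(c^2)$, so stage 2 costs $O(c^5N)$.

At the leaf $(i-1,i]$, the identity $D^{-1}V_i=T_{i-1,i}U_{i-1,i}$ gives the coefficients of $D^{-1}V_i$ from $K-1-\Delta$ to $K-1$. Multiplying by $D\Gamma_{i,w}$ gives (4). A leaf, including the construction of its matrices, costs $O(c^3\mathsf M(c^2))$.

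*Internal nodes, part (b).* The products (5) require $O(c^3)$ polynomial multiplications of length $O(c^2L)$. The node lengths on each level sum to at most $N$, there are $O(\log N)$ levels, and $c\le N$. This proves (b).

*Internal nodes, part (a).* By Lemma 2(3),

$$T_{l,r}'=\Big(A_{n(r)}+L\frac{D'}D\Big)T_{l,r}-T_{l,r}A_{n(l)},\qquad U_{l,r}'=\Big(A_{n(l)}-(L+1)\frac{D'}D\Big)U_{l,r}.$$

These are linear systems for the entries of $T_{l,r}$ and $U_{l,r}$. Their dimensions and degrees are $c^{O(1)}$, because $L$ enters only as a scalar coefficient.

Apply Lemma 3 to each entry on the left sides of (5), using the system of the node to which it belongs. A queried coefficient is computed directly from the right side, as a sum of $O(c\Delta L)$ products. The node therefore costs $c^{O(1)}L$ operations. Summing over the tree and adding the cost of sorting proves (a). ∎

### 3.3 Sellers of Arbitrary Size

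We prove part (c) in a form that also yields the extensions. Fix a constant $d$, and let

$$B=\mathbb R[z,z_2,\dots,z_d]/(z^K,z_2^{R_2},\dots,z_d^{R_d}),\qquad R=\dim B=KR_2\cdots R_d.$$

**Theorem 2.** *Given elements $\alpha_i\in B$ and $b_i\in zB$, and a linear map $\ell:B\to\mathbb R$, consider the utility*

$$\nu(S)=\sum_{i:\,h(i)\in S}\ell\Big(\alpha_i\prod_{k<i:\,h(k)\in S}b_k\Big). \tag{6}$$

*After sorting, the exact SVs of all sellers can be computed in $O(NR\log^4(2R))$ operations.*

The idea is that an interval of $L$ ranks involves at most $L$ sellers. Within the interval, all other sellers can be summarized by a table of $O(LR)$ numbers. Appendix D gives the proof.

**Proof of Theorem 1(c).** Take $d=1$, $\alpha_i=a_i$, $b_i=z$, and $\ell(z^k)=1$ for $0\le k<K$. The term of point $i$ in (6) is $a_i$ if $S$ owns fewer than $K$ earlier points, and $0$ otherwise. So (6) equals (1), and $R=K$. ∎

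## 4. Extensions

Let $B_0$ be the subalgebra of $B$ generated by $z_2,\dots,z_d$. The proofs for this section are in Appendix E.

**Corollary 3.** *Let $\chi_i\in B_0$, and let $\varphi_0,\dots,\varphi_K:B_0\to\mathbb R$ be linear. The bound of Theorem 2 holds for*

$$\nu(S)=\varphi_{|\mathrm{top}(S)|}\Big(\prod_{i\in\mathrm{top}(S)}\chi_i\Big).$$

**KNN Regression.** Let $\nu(S)=-(\sum_{i\in\mathrm{top}(S)}w_iy_i-y_{\rm test})^2$ with fixed real weights $w_i$. The unweighted case is $w_i=1/K$. Take $\chi_i=\exp(w_iy_i\eta)$ modulo $\eta^3$. Any quadratic in $x$ is a linear function of the coefficients of $\exp(x\eta)$ modulo $\eta^3$. So Corollary 3 applies with $R=3K$.

**Weighted KNN.** Let $w_i\in\{1,\dots,W\}$. For the squared loss of the normalized prediction $\sum w_iy_i/\sum w_i$, take

$$\chi_i=\zeta^{w_i}\exp\big(w_i(y_i-y_{\rm test})\eta\big)\quad\text{modulo }(\zeta^{KW+1},\eta^3).$$

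Set $\varphi_0(1)=\nu(\emptyset)$ and $\varphi_k(\zeta^x\eta^2)=-2/x^2$ for $x\ge1$, and send all other monomials to $0$. This encodes the grouping by total weight used in [10].

For a two-class weighted vote, take $\chi_i=\zeta^{W\pm w_i}$ modulo $\zeta^{2KW+1}$, with the plus sign for correct labels. Set $\varphi_k(\zeta^x)=\mathbb 1[x\ge kW]$. In both cases $R=O(K^2W)$.

**Majority Voting.** With a fixed number $C$ of classes, use one variable to count each class except the last. Every function of the label counts in $\mathrm{top}(S)$ can then be valued in $\tilde O(NK^C)$ operations. Some restriction on the number of classes is necessary.

**Proposition 4.** *Let $\nu(S)=1$ if $S\ne\emptyset$ and $y_{\rm test}$ is among the most frequent labels in $\mathrm{top}(S)$, and let $\nu(S)=0$ otherwise. If $K$ and the number of classes are part of the input, computing a seller's SV is #P-hard, even for $c=2$.*

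**Valuing Computation.** The composite game of [6] adds an analyst, without whom every coalition has utility zero. For utilities with $\nu(\emptyset)=0$, Theorem 2 and Corollary 3 hold for this game too. They also hold for the Banzhaf value.

## 5. Discussion

**The Cost Model.** Our bounds count operations on exact numbers. As in the one-point case, these may be rationals with long denominators. We make no claim about floating-point stability and report no experiments. The exponent $\kappa$ given by our proof is large, so part (a) serves to settle the dependence on $N$ and $K$ for fixed $c$. Parts (b) and (c) give explicit exponents.

**Large Sellers and Large $K$.** Theorem 1 gives $N^{1+o(1)}$ operations whenever $\min\{K,c\}=N^{o(1)}$. We do not know whether this is possible when both parameters are polynomial in $N$.

## 6. Related Work

Jia et al. [6] introduced both the one-point and the many-point $K$NN games, and observed that the latter reduces to the former when $K=1$. The closest later work is by Karlaš et al. [8], whose fork pipelines let one player generate several training points. They obtain polynomial time for utilities determined by label counts over a fixed label set. Their general algorithm sums over pairs of candidate $K$th neighbors, so it is at least quadratic in $N$.

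Other exact algorithms treat single points as players. They cover modified utilities [16, 18, 20], weighted voting [17], the Banzhaf value [21], and weighted regression in time linear in $N$ after sorting [10].

The number $\rho_i(w)$ is the award of O'Neill's random arrival rule [12] in a bankruptcy problem with estate $K$ and claims $c_j(i)$. Yamazaki and Matsui [19] study its computation and relate it to weighted voting. Generating functions for voting games go back to Mann and Shapley [11], and Kakimura and Terai [7] accelerate them with fast power series arithmetic. These methods solve one game. Formula (3) involves $N$ games, and our savings come from sharing work among them.

Several of our tools are classical. Lemma 2 is an instance of the contiguity relations and differential systems for hypergeometric integrals [1]. The passing of tables down a tree in Appendix D is transposed multiplication [3], combined with the usual offline treatment of updates by divide and conquer. The interpolation in Proposition 4 is a standard device for Shapley hardness; see, for example, [9].

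## 7. Conclusion

Exact $K$NN valuation in $O(N\log N)$ operations does not require one point per seller. It holds for sellers of bounded size with any $K$, and for bounded $K$ with sellers of any size. Natural next steps are a numerically stable implementation and the case in which both parameters are large.

## References

1. K. Aomoto and M. Kita. *Theory of Hypergeometric Functions*. Springer, 2011.
2. W. Baur and V. Strassen. The complexity of partial derivatives. *Theoret. Comput. Sci.* 22, 1983.
3. A. Bostan, G. Lecerf and É. Schost. Tellegen's principle into practice. ISSAC, 2003.
4. D. Cantor and E. Kaltofen. On fast multiplication of polynomials over arbitrary algebras. *Acta Inform.* 28, 1991.
5. J. von zur Gathen and J. Gerhard. *Modern Computer Algebra*, 3rd ed. Cambridge, 2013.
6. R. Jia, D. Dao, B. Wang, F. A. Hubis, N. M. Gürel, B. Li, C. Zhang, C. Spanos and D. Song. Efficient task-specific data valuation for nearest neighbor algorithms. *PVLDB* 12, 2019. arXiv:1908.08619.
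7. N. Kakimura and Y. Terai. Computing power indices in weighted majority games with formal power series. arXiv:2511.14995.
8. B. Karlaš, D. Dao, M. Interlandi, B. Li, S. Schelter, W. Wu and C. Zhang. Data debugging with Shapley importance over end-to-end machine learning pipelines. arXiv:2204.11131.
9. E. Livshits, L. Bertossi, B. Kimelfeld and M. Sebag. The Shapley value of tuples in query answering. arXiv:1904.08679.
10. Z. Lyu and L. Peng. Exact and certified Data Shapley for weighted nearest neighbor regression. arXiv:2607.11956.
11. I. Mann and L. Shapley. *Values of Large Games VI*. RAND, 1962.
12. B. O'Neill. A problem of rights arbitration from the Talmud. *Math. Social Sci.* 2, 1982.
13. G. Owen. Multilinear extensions of games. *Management Sci.* 18, 1972.
14. R. Stanley. Differentiably finite power series. *European J. Combin.* 1, 1980.
15. L. Valiant. The complexity of enumeration and reliability problems. *SIAM J. Comput.* 8, 1979.
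16. J. T. Wang and R. Jia. A note on "Efficient task-specific data valuation for nearest neighbor algorithms". arXiv:2304.04258.
17. J. T. Wang, P. Mittal and R. Jia. Efficient Data Shapley for weighted nearest neighbor algorithms. AISTATS, 2024.
18. J. T. Wang, Y. Zhu, Y.-X. Wang, R. Jia and P. Mittal. Threshold KNN-Shapley: a linear-time and privacy-friendly approach to data valuation. arXiv:2308.15709.
19. S. Yamazaki and T. Matsui. On computing the Shapley value in bankruptcy games. arXiv:2511.22208.
20. G. Zhang, Q. Liu and A. Gionis. Shapley-based data valuation for weighted $k$-nearest neighbors. NeurIPS, 2025.
21. G. Zhang, L. Oettershagen, L. Wang and A. Gionis. Efficient Banzhaf-based data valuation for $k$-nearest neighbors classification. *PVLDB* 19, 2026.

## Appendix A. Proof of Lemma 1

Let $\mu_i(S)=\min\{K,\sum_{j\in S}c_j(i)\}$. Then $\mu_i(S)-\mu_{i-1}(S)=\mathbb 1[i\in\mathrm{top}(S)]$. Summation by parts gives $\nu=\sum_i(a_i-a_{i+1})\mu_i$.

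Fix $i$ and a seller $j$ with $c_j(i)=w$. If $w=0$, its SV in $\mu_i$ is zero. Otherwise, let $X$ be the sum of $c_{j'}(i)$ over the sellers $j'$ that arrive before $j$. The marginal contribution of $j$ is

$$(K-X)^+-(K-X-w)^+=[z^{K-1}]\frac{1-z^w}{(1-z)^2}\,z^X.$$

Given that $j$ arrives at time $t$, the other sellers precede it independently with probability $t$. So $\mathbb E z^X$ is the integral in (2), and the SV of $j$ in $\mu_i$ is $\rho_i(w)$. Linearity gives (3).

For each $w$, compute the prefix sums over $i$ of $(a_i-a_{i+1})\rho_i(w)$. The count $c_j(i)$ changes only at the points of $j$. Hence (3) needs one difference of prefix sums for each point of $j$. ∎

## Appendix B. Proof of Lemma 2

Let $m\ge\mathbf 1$ and $|m|=\sum_wm_w$. Then $Q_m$ vanishes at every upper limit $1/\theta_v$. Since $t\,\partial_tg_w=g_w-1$, integrating $\partial_t(tQ_m)$ gives

$$(|m|+1)\,I_m=\sum_wm_wI_{m-e_w}. \tag{7}$$

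Multiplying the identity $\theta_wg_v=\theta_vg_w+(\theta_w-\theta_v)$ by $Q_{m-e_w}$ and integrating gives

$$\theta_wI_{m+e_v-e_w}=\theta_vI_m+(\theta_w-\theta_v)I_{m-e_w}. \tag{8}$$

Also $\partial_zg_w=(\theta_w'/\theta_w)(g_w-1)$. The moving upper limits contribute nothing to the derivative of $I_m$, because $Q_m$ vanishes there. Hence

$$I_m'=\sum_wm_w\frac{\theta_w'}{\theta_w}\,(I_m-I_{m-e_w}). \tag{9}$$

*Invertibility of $Y_0$.* The polynomials $Q_{\mathbf 1-e_w}$ are nonzero multiples of the Lagrange basis for the $c+1$ distinct nodes $1/\theta_w$. A linear dependence among the rows of $Y_0$ would therefore give a nonzero polynomial $\phi(t)$ of degree at most $c$ such that $\int_0^t\phi$ vanishes at all these nodes. This antiderivative also vanishes at $0$. It has degree at most $c+1$ and $c+2$ roots, a contradiction.

*Part 1.* Put $m=n+\mathbf 1$. The rows of $Y_n$ are $I_{m-e_w}$. The rows of $Y_{n+e_v}$ are $I_{m+e_v-e_w}$, and its row $v$ is $I_m$.

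Equation (7), followed by (8) for $w\ne v$, expresses $Y_{n+e_v}$ in terms of $Y_n$. Conversely, given $Y_{n+e_v}$, solve (8) for $I_{m-e_w}$ when $w\ne v$, and then solve (7) for $I_{m-e_v}$, using $m_v\ge1$. By induction, every $Y_n$ is invertible.

In both directions, each matrix entry is a $\mathbb Q$-linear combination of $1$ and fractions with numerator of degree at most $c$ and denominator $\theta_w$ or $\theta_w-\theta_v$. These denominators divide $z^cE$. There are $O(c^2)$ terms in the whole matrix. Each involves only multiplication and division by polynomials with at most two terms, so it can be brought to the denominator $z^cE$ in $O(c^2)$ operations.

*Part 2.* Lagrange interpolation of the constant $1$ gives $1=\sum_w\lambda_wQ_{\mathbf 1-e_w}$. Multiply by $Q_n$ and integrate.

*Part 3.* Call a matrix *small* if it can be computed in $c^{O(1)}$ operations and has numerators and a common denominator of degree $c^{O(1)}$. By part 1, $Y_n=GY_{n+\mathbf 1}$ with $G$ small. By parts 1 and 2, $I_kY_n^{-1}$ is small whenever $k\ge0$ and $\|k-n\|_1=O(c)$.

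Every row of $Y_{n+\mathbf 1}$ is some $I_m$ with $m\ge\mathbf 1$, so (9) shows that $Y_{n+\mathbf 1}'=HY_n$ with $H$ small. Therefore $Y_n'=(G'G^{-1}+GH)Y_n$. The matrix in parentheses is small, since $G^{-1}$ is small by part 1. ∎

## Appendix C. Proof of Lemma 3

Let $F=v_0\mathbf F$ be the chosen entry, where $v_0$ is a unit row vector. Define

$$v_{k+1}=qv_k'-kq'v_k+v_kA.$$

By induction, $F^{(k)}=q^{-k}v_k\mathbf F$ and $\deg v_k\le k\sigma$.

We seek polynomials $r_0,\dots,r_\sigma$ of degree at most $\sigma^3$ with $\sum_kr_kq^{\sigma-k}v_k=0$. This homogeneous system has $(\sigma+1)(\sigma^3+1)$ unknowns and at most $\sigma(\sigma^3+\sigma^2+1)$ equations, which is one fewer. Gaussian elimination finds a nonzero solution in $\sigma^{O(1)}$ operations. It satisfies $\sum_kr_kF^{(k)}=0$.

Write $F_x=[z^x]F$. Comparing coefficients gives, for every integer $x$,

$$\sum_{\delta=-\sigma^3}^{\sigma}p_\delta(x)F_{x+\delta}=0,\qquad p_\delta(x)=\sum_{k=0}^\sigma\big([z^{k-\delta}]r_k\big)\,(x+\delta)^{\underline k},$$

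where $y^{\underline k}=y(y-1)\cdots(y-k+1)$. Falling factorials of different degrees are linearly independent, so some $p_\delta$ is a nonzero polynomial. Take the largest such $\delta$.

The recurrence determines $F_{x+\delta}$ from the preceding $\sigma^3+\sigma$ coefficients unless $p_\delta(x)=0$. This happens for at most $\sigma$ values of $x$. Query the first $\sigma^3+\sigma$ coefficients of the required range and the exceptional ones, and compute the others in increasing order. ∎

## Appendix D. Proof of Theorem 2

**Step 1: Reduction to a gradient.** Cut the ranks into $\lceil N/K\rceil$ consecutive blocks of at most $K$ points. Number the sellers by first appearance, and let $M_q$ be the number seen by the end of block $q$.

Let $\nu_q$ be the part of (6) in which $i$ lies in block $q$. Sellers after $M_q$ are null in $\nu_q$, and deleting them does not change the other SVs. So we regard $\nu_q$ as a game on $[M_q]$. For a sequence $\gamma$, put

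$$\Phi_{q,\gamma}(\xi)=\sum_{S\subseteq[M_q]}\gamma_{|S|}\,\nu_q(S)\prod_{j\in S}\xi_j.$$

Let $\beta^q_k=k!(M_q-1-k)!/M_q!$ for $0\le k<M_q$, and $\beta^q_k=0$ otherwise. Let $\gamma^q_k=\beta^q_{k-1}+\beta^q_k$. In the SV of $j$, the coefficient of $\nu_q(S)$ is $\beta^q_{|S|-1}$ if $j\in S$, and $-\beta^q_{|S|}$ otherwise. Hence

$$s_j=\frac{\partial}{\partial\xi_j}\Big(\sum_q\Phi_{q,\gamma^q}\Big)(\mathbf 1)-\sum_{q:\,M_q\ge j}\Phi_{q,\beta^q}(\mathbf 1). \tag{10}$$

We will build a division-free straight-line program of the claimed length that evaluates $\Phi_{q,\gamma}(\xi)$ for all $q$, with one given sequence $\gamma$ per block. The Baur–Strassen theorem then gives the first term of (10) for all $j$. The second term follows from another evaluation and suffix sums. The program uses only weights with index at most $2K$, and these cost $O(K)$ per block to compute.

**Step 2: Tables.** Define

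$$\pi_j(i)=\prod_{k\le i:\,h(k)=j}b_k,\qquad f_j(i)=1+\xi_j\,u\,\pi_j(i),$$

where $u$ is a new variable. All the elements $\pi_j(i)$ are obtained with $N$ multiplications in $B$.

Let $J$ be an interval inside block $q$, and let $h(J)$ be the set of its owners. If $j\notin h(J)$, then $f_j(i)$ is the same for all $\min J-1\le i\le\max J$. Call it $f_j(J)$, and set

$$F_J=\prod_{j\in[M_q]\setminus h(J)}f_j(J).$$

Define a linear map on $B[u]$ by $\ell_\gamma(bu^k)=\gamma_k\ell(b)$, and put $\Lambda_J(\phi)=\ell_\gamma(F_J\phi)$. The *table* of $J$ lists $\Lambda_J$ on the $(|J|+1)R$ monomials of $u$-degree at most $|J|$.

Expanding $F_{\{i\}}$ shows that point $i$ contributes exactly

$$\xi_{h(i)}\,\Lambda_{\{i\}}\big(u\,\alpha_i\,\pi_{h(i)}(i-1)\big)$$

to $\Phi_{q,\gamma}$. So it suffices to compute the tables of all singletons.

**Step 3: The table of a block.** Let $J$ be block $q$. Put $P_q=\prod_{j\le M_q}f_j(\max J)$, with $P_0=1$ and $M_0=0$. Then

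$$P_{q-1}=F_J\prod_{j\in h(J),\ j\le M_{q-1}}f_j(\min J-1),\qquad P_q=F_J\prod_{j\in h(J)}f_j(\max J).$$

Every factor of $F_J$ or $P_q$ belongs to a seller who has already appeared, so its $\pi_j$ lies in $zB$. Since $z^K=0$, both polynomials have $u$-degree less than $K$.

Each displayed product over $h(J)$ has at most $K$ factors, and a balanced product tree computes it in $O(\mathsf M(KR)\log(2K))$ operations. The first identity gives $F_J$ by inverting, modulo $u^K$, a polynomial with constant term $1$. The second then gives $P_q$.

The table of $J$ is the correlation of the coefficient array of $F_J$ with the values of $\ell_\gamma$ on monomials of $u$-degree at most $2K$. Monomials that vanish in $B$ are given the value zero. After one array is reversed, this is a single polynomial multiplication, of cost $O(\mathsf M(KR))$.

**Step 4: Halving.** Split an interval $J$ into halves $J_1$ and $J_2$, taken in either order. Then

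$$F_{J_1}=F_JG,\qquad G=\prod_{j\in h(J)\setminus h(J_1)}f_j(J_1),$$

and so $\Lambda_{J_1}(\phi)=\Lambda_J(G\phi)$. The product $G$ has at most $|J_2|$ factors. If $\phi$ has $u$-degree at most $|J_1|$, then $G\phi$ has $u$-degree at most $|J|$. Thus the table of $J_1$ is a correlation of $G$ with the table of $J$. Together with the computation of $G$, it costs $O(\mathsf M(|J|R)\log(2K))$.

**Step 5: Total cost.** A block has $O(\log(2K))$ levels of halving, so it costs $O(\mathsf M(KR)\log^2(2K))$. Since $K\le R$, this is $O(KR\log^4(2R))$. There are at most $2N/K$ blocks, which proves the theorem. ∎

## Appendix E. Proofs for the Extensions

**Proof of Corollary 3.** Put $b_i=z\chi_i$. We define two games of the form (6), specifying $\ell$ on elements $z^k\chi$ with $0\le k<K$ and $\chi\in B_0$.

In the first, $\alpha_i=\chi_i$ and $\ell(z^k\chi)=\mathbb 1[k=K-1]\,\varphi_K(\chi)$. Only the $K$th point of $S$ contributes. So the game equals $\nu(S)$ if $S$ owns at least $K$ points, and $0$ otherwise.

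In the second, $\alpha_i=b_i-1$ and $\ell(z^k\chi)=\varphi_k(\chi)$. The sum telescopes to $\ell(\prod_{i:\,h(i)\in S}b_i)-\varphi_0(1)$. Its first term equals $\nu(S)$ if $S$ owns fewer than $K$ points, and $0$ otherwise.

The two games add up to $\nu-\varphi_0(1)$, which has the same SVs as $\nu$. ∎

**The composite game and the Banzhaf value.** Appendix D uses two properties of the weights $\beta^q$: null players can be deleted, and $O(K)$ weights can be computed in $O(K)$ operations. The first holds for any weights of the form

$$\beta^q_k=\int_0^1t^k(1-t)^{M_q-1-k}\,d\omega(t),$$

because a null player contributes the factor $t+(1-t)=1$.

The Banzhaf value takes $\omega$ to be the point mass at $1/2$, so its weights are powers of $1/2$, which can be tabulated once. In the composite game, a seller arriving at time $t$ contributes only if the analyst has already arrived. This has probability $t$, so $d\omega=t\,dt$, and the Shapley weight $\beta^q_k$ is multiplied by $(k+1)/(M_q+1)$. The analyst receives $\nu([M])-\sum_js_j$. ∎

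**Proof of Proposition 4.** Counting all matchings of a graph is #P-hard [15]. Given a simple graph with $m$ edges and an integer $r\ge0$, create the following sellers:

- for each edge, a seller with two points labeled by its endpoints;
- $r$ sellers, each with two points that share a new label;
- a seller $*$ with one point, the only point labeled $y_{\rm test}$.

Let $K=N$. A coalition without $*$ has utility $0$. A coalition with $*$ has utility $1$ exactly when its other members are edge sellers that form a matching. If the graph has $m_k$ matchings of size $k$, then

$$s_*=\int_0^1p(t)(1-t)^r\,dt,\qquad p(t)=\sum_km_kt^k(1-t)^{m-k}.$$

Write $p$ in the basis $1,(1-t),\dots,(1-t)^m$. The values of $s_*$ for $r=0,\dots,m$ give a linear system for its coefficients. The matrix of this system is the Hilbert matrix, which is invertible. So we recover $p$ in polynomial time, and $2^mp(1/2)$ is the number of matchings. ∎
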